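# THE CARISTI-LIKE CONDITION FOR ENTIRE FUNCTIONS AND THE ACKERMANN HIERARCHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Caristi-like condition with a function $k$ is known to guarantee the existence of a minimum when $1/k$ is summable near zero. It is shown that for real entire functions of finite order this requirement can be relaxed, to an extent that depends on the dimension. The inverse Ackermann hierarchy yields a scale $k_1,k_2,\dots$ with nonsummable reciprocals, and the condition with $k_p$ guarantees a minimum for such functions on $\mathbb R^n$ if and only if $p>n$. For Denjoy–Carleman classes with a strongly log-convex weight, and for decreasing $k(\tau)/\tau$, every $k$ with summable reciprocal can be lowered in this way if and only if the class is quasianalytic.

**Key words.** Caristi-like condition, existence of minima, entire functions, almost critical values, Ackermann hierarchy

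**AMS subject classifications.** 58E30, 49J53, 32A15, 26E10

## 1. Introduction.

The variational principles of Ekeland and of Bishop and Phelps allow one to prove that a minimum exists when no compactness is available. Results of this kind were obtained in [17, 1]. Arutyunov and Zhukovskiy [2] extended them to a form that applies to smooth functions. We recall it for $\mathbb R^n$.

Let $U:\mathbb R^n\to\mathbb R$ be continuous, let $\gamma=\inf U>-\infty$, and let $k:(0,\infty)\to(0,\infty)$ be increasing (monotonicity is not assumed to be strict). The function $U$ satisfies the *generalized Caristi-like condition* (CLC) with $k$ if, for some $m>\gamma$,

$$\forall x:\ \gamma<U(x)\le m\quad \exists x'\ne x:\quad U(x')+k(U(x)-\gamma)|x-x'|\le U(x).\tag{1.1}$$

Write $k\in\mathcal K$ if $1/k$ is summable near zero.

**Theorem 1.1** (see [2, Theorem 2.2]). *If $U$ satisfies the CLC with some $k\in\mathcal K$, then $U$ attains its minimum.*

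The same summability is built into the Kurdyka–Łojasiewicz inequality and its metric versions [11, 5, 9]. The example $U(x)=e^x$ is used in [2] to show that $k(\tau)=a\tau$ cannot be allowed. This leaves open whether functions as regular as $e^x$ need summability at all.

We show that they do not. Consider entire functions of finite order, and let $\ell_1=\ln(1/\tau)$, $\ell_{i+1}=\ln\ell_i$. On the line, $k=\tau\ell_1$ guarantees a minimum. In the plane it does not, but $k=\tau\ell_1\ell_2\ell_3\cdots$ does, where the product continues as long as the factors are at least $1$. In $\mathbb R^3$ this function fails in turn. Each further variable costs exactly one level of the Ackermann hierarchy.

The proof rests on an estimate for the distribution of small, almost critical values of an analytic function. The closest results known to us are Yomdin's bounds for near-critical values [18] and the persistent Bézout bounds [6]. These concern a prescribed precision, whereas we need all precisions at once. Our elimination of variables follows the idea of Denef and van den Dries [10]. Our examples iterate the idea of Cornalba and Shiffman [8] that a very small coefficient can conceal a polynomial of large degree. Ackermann growth is also known for ascending chains of polynomial ideals [13], though we do not use that result.

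The main theorem is stated in section 2. Its positive part is proved in section 3 and its negative part in section 4. Section 5 treats minimizing sequences and Denjoy–Carleman classes.

## 2. Sufficient functions and the main theorem.

Let $\mathcal E_n$ be the class of functions $U:\mathbb R^n\to\mathbb R$ that extend to entire functions with $|U(\zeta)|\le\exp(C(1+|\zeta|)^C)$ on $\mathbb C^n$ for some $C$.

**Definition 2.1.** An increasing function $k$ is *sufficient* for a class of functions if every member of the class that is bounded below and satisfies the CLC with $k$ attains its minimum. It is *regular* if $k(\tau)/\tau$ decreases near zero.

Put $h_k(s)=e^{-s}/k(e^{-s})$. Then $k$ is regular if and only if $h_k$ eventually decreases, and $k\in\mathcal K$ if and only if $h_k$ is summable at infinity.

Define functions on $[1,\infty)$ by $\alpha_2=\ln$ and

$$\alpha_{p+1}(s)=\ln s\quad(1\le s\le e),\qquad \alpha_{p+1}(s)=1+\alpha_{p+1}(\alpha_p(s))\quad(s\ge e).\tag{2.1}$$

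Thus $\alpha_{p+1}$ counts the applications of $\alpha_p$ needed to bring $s$ below $e$. This is a smooth version of the inverse Ackermann hierarchy, and $\alpha_3$ is, up to a shift, the generalized logarithm of [7]. Put $\lambda_p=1/\alpha_p'$ and $\lambda_1\equiv1$.

**Lemma 2.2.** *For $p\ge2$, the function $\alpha_p$ is an increasing $C^1$ bijection onto $[0,\infty)$, the function $\lambda_p$ increases, and $s\le\lambda_p(s)\le\lambda_{p+1}(s)$. Moreover,*

$$\lambda_{p+1}(s)=\lambda_p(s)\,\lambda_{p+1}(\alpha_p(s))\ge\lambda_p(s)\,\alpha_p(s)\qquad(s\ge e),\tag{2.2}$$

*and $s\lambda_p'(s)/\lambda_p(s)\to1$ as $s\to\infty$, with right derivatives understood.*

*Proof.* The two formulas in (2.1) agree at $e$ together with their derivatives. Differentiation gives the equality in (2.2). All assertions except the last follow by induction on $p$ and on the number of recursive steps.

For $\epsilon_p(s)=s\lambda_p'(s)/\lambda_p(s)$, formula (2.2) gives

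$$0\le\epsilon_{p+1}(s)-\epsilon_p(s)\le\epsilon_{p+1}(\alpha_p(s))/\alpha_p(s).$$

If $\epsilon_p\to1$, this shows first that the locally bounded function $\epsilon_{p+1}$ is bounded, and then that it tends to $1$. ∎

In particular, $\lambda_p(s)=s^{1+o(1)}$ for $p\ge2$, and $A_p:=\alpha_p^{-1}$ satisfies $A_p(t)\ge e^t$. The function

$$k_p(\tau)=\tau\,\lambda_p(\ln(1/\tau))$$

increases near zero, and we extend it by a constant. It is regular, and $k_p\notin\mathcal K$. The first three of these functions are $\tau$, $\tau\ell_1$, and $\tau\ell_1\ell_2\cdots$.

**Theorem 2.3.** *Let $n,p\ge1$ and $c>0$. The function $ck_p$ is sufficient for $\mathcal E_n$ if and only if $p>n$.*

The theorem locates the threshold in the scale $k_p$. It does not classify the functions lying between $k_n$ and $k_{n+1}$.

For a positive continuous $U$, put

$$\Lambda(r)=-\ln\min_{|x|\le r}U(x).$$

The following is a standard consequence of the variational principle (cf. [3]).

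**Lemma 2.4.** *Let $U>0$, $\inf U=0$, and let $U$ satisfy the CLC with a regular $k$. Then for all large $s$, the interval $\{r:\ s\le\Lambda(r)\le s+1\}$ has length at most $6h_k(s)$.*

*Proof.* Let $U(x)\le e^{-s}$ and $c=k(e^{-s-1})$. The Bishop–Phelps principle gives $\bar x$ with $U(\bar x)+c|x-\bar x|\le U(x)$ and $U(x')+c|x'-\bar x|>U(\bar x)$ for all $x'\ne\bar x$. By (1.1), $U(\bar x)\le e^{-s-1}$. Also $|x-\bar x|\le e\,h_k(s+1)\le3h_k(s)$. Applying this twice, we see that $\Lambda(r)\ge s$ implies $\Lambda(r+6h_k(s))\ge s+2$. ∎

## 3. Existence of a minimum for $p>n$.

In this section $D^*$ denotes a quantity bounded by $\exp\exp\cdots\exp D$ with a fixed number of exponentials. It may change from line to line. The number of exponentials and the constants $C$ depend only on $n$, except in subsection 3.3, where they may also depend on $U$ and $c$. By (2.1),

$$\alpha_q(A_{q-1}(D))=\alpha_q(D)+1,\qquad \alpha_q(D^*)\le\alpha_q(D)+C\qquad(q\ge3).\tag{3.1}$$

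### 3.1. Auxiliary propositions.

We use three known facts.

**(F1)** *Cartan's estimate* [12, Chapter I]. Let $f$ be holomorphic with $|f|\le1$ in $|z|<50$. Suppose $|f(z_0)|\ge e^{-\ell}$, where $|z_0|\le2$ and $\ell\ge1$. For $0<\varepsilon\le1/2$, we have $|f|\ge\varepsilon^{C\ell}$ in $|z|\le3$ outside at most $C\ell$ discs whose diameters sum to at most $\varepsilon$.

**(F2)** *Quantifier elimination* [4]. A first-order formula of length $N$ in the language of ordered fields is equivalent over $\mathbb R$ to a quantifier-free formula of length at most $N^*$.

**(F3)** *The effective Łojasiewicz inequality* [16]. Consider integer polynomials whose number, degrees, coefficients, and number of variables are bounded by $N$. There is $E=N^*$ with the following property. If all of them have modulus at most $\tau^E$ at a point of the unit cube, where $0<\tau\le1/2$, then they have a common zero in the cube within $\tau^2$ of that point.

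Let $P_a$ be the real polynomial of degree at most $D$ in $l\le n$ variables with coefficient vector $a$.

**Lemma 3.1.** *There is a family $\mathcal Q$ of at most $D^*$ integer polynomials in $a$, with degrees and coefficients bounded by $D^*$, such that the following holds. If $|a|_\infty\le1$, $y\in[-1,1]^l$, and*

$$|\nabla P_a(y)|\le P_a(y)=\tau,\qquad 0<\tau\le1/D^*,$$

*then $\tau^{D^*}\le|Q(a)|\le\tau^{1/2}$ for some $Q\in\mathcal Q$.*

*Proof.* Put

$$g(a)=\inf\big(\{1\}\cup\{P_a(y):\ y\in[-1,1]^l,\ P_a(y)>0,\ |\nabla P_a(y)|\le3P_a(y)\}\big).$$

The Łojasiewicz gradient inequality gives $g(a)>0$. By (F2), the graph of $g$ is described by signs of polynomials $p_i(a,s)$ of complexity $D^*$. Let $\mathcal Q$ consist of their coefficients with respect to $s$.

For each $a$, the number $g(a)$ is a root of some $p_i(a,\cdot)\not\equiv0$. The lowest nonzero coefficient of this polynomial shows that

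$$\forall a,\ |a|_\infty\le1,\quad\exists Q\in\mathcal Q:\quad 0<|Q(a)|\le D^*g(a).\tag{3.2}$$

Now take $a,y,\tau$ as in the statement and $E$ from (F3). There is $a'$ in the unit cube, with $|a-a'|\le\tau^2$, at which every $Q\in\mathcal Q$ with $|Q(a)|\le\tau^E$ vanishes. The point $y$ shows that $g(a')\le2\tau$. By (3.2), some $Q$ satisfies $0<|Q(a')|\le D^*\tau$. For this polynomial, $\tau^E<|Q(a)|\le D^*\tau\le\tau^{1/2}$. ∎

### 3.2. Almost critical values.

Let $1\le d\le n$ and $D\ge3$. A *model of rank $d$ and size $D$* is a function $F(t,u,y)$ of $t\in\mathbb C$, $u\in\mathbb C^{d-1}$, $y\in\mathbb C^{n-d}$ that is a polynomial in $y$ of degree at most $D$. Its coefficients are required to be holomorphic and bounded by $D$ in $\Omega=\{|t|<100,\ |u|<100\}$, and real at real points.

An *event of level $L\ge1$* is a real point with $|t|,|u|,|y|_\infty\le1$ at which

$$|F-e^{-L}|+|\nabla_{u,y}F|\le De^{-2L}.$$

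Let $S(F)$ be the set of the corresponding pairs $(t,L)$. Increasing $D$ only enlarges this set.

**Lemma 3.2.** *Let $F$ have rank $d\ge2$ and size $D\le\ell$. Let $f$ be holomorphic in $\Omega$, real at real points, and bounded by $1$. Consider the events of $F$ at which*

$$|f(t,u)|\le e^{-L/2},\qquad \max_{v\in\mathbb R^{d-1},\,|v|\le1}|f(t,v)|\ge e^{-\ell}.\tag{3.3}$$

*Their pairs $(t,L)$ are covered by at most $\ell^*$ sets $\{(t_i+\delta t',L):(t',L)\in S(F_i)\}$, where $0<\delta\le1$ and the $F_i$ are models of rank $d-1$ and size $\ell^*$.*

*Proof.* Fix the coordinates $(t_*,u_*)$ of one such event. Choose a real unit vector $v$ so that the line $u_*+zv$ passes through a point where the maximum in (3.3) is attained. By (F1), there is $\varrho\in[2,3]$ such that $|f(t_*,u_*+zv)|\ge e^{-C\ell}$ for $|z|=\varrho$.

Put $\delta=e^{-C'\ell}$ with $C'$ large, and substitute

$$t=t_*+\delta t',\qquad u=u_*+zv+\delta u',\qquad u'\perp v.$$

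By Cauchy's estimates, $|f|\ge\delta$ whenever $|t'|,|u'|<100$ and $\big||z|-\varrho\big|\le\delta$. Hence $f$ has a constant number $N\le C\ell$ of zeros in $|z|<\varrho$. The monic polynomial $W(z)$ with these zeros depends holomorphically on $(t',u')$ and is real at real points. On $|z|=\varrho$ we have $\delta^N\le|W|\le6^N$. The maximum principle gives $|W|\le6^N\delta^{-1}|f|$ in the disc.

For each coefficient $a$ of $F$, put

$$b(z)=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\frac{a(\zeta)\,d\zeta}{W(\zeta)^5(\zeta-z)},\qquad \tilde a=a-W^5b,$$

where the variables $t',u'$ are suppressed. By Cauchy's formula, $\tilde a$ is a polynomial in $z$ of degree less than $5N$, real at real points. Its coefficients are bounded by $\ell^*$, and so is $b$ for $|z|\le3/2$.

At an event satisfying (3.3) with $|t'|,|u'|,|z|\le1$, the function $W^5b$ and its first derivatives are bounded by $\ell^*|f|^4\le\ell^*e^{-2L}$. Replacing each $a$ by $\tilde a$ therefore gives a model of size $\ell^*$ with polynomial variables $(z,y)$. It retains all the events under consideration whose coordinates $(t,u)$ lie within $\delta$ of $(t_*,u_*)$.

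It remains to let $(t_*,u_*)$ run through a maximal $\delta$-separated set. Such a set has at most $(C/\delta)^n\le\ell^*$ elements. ∎

For $S\subset\mathbb R\times[1,\infty)$, consider finite covers by *strips* $\mathbb R\times[s_i,s_i+1]$ and *half-strips* $I_i\times[s_i,\infty)$. Here $s_i\ge1$, and the closed intervals $I_i$ have total length at most $\varepsilon$. For $q\ge2$, let $\kappa_q(S,\varepsilon)$ be the infimum of the *cost* $\sum_i1/\lambda_q(s_i)$.

The set $\{s\le L\le s'\}$ is covered by strips at a cost of at most

$$1+\alpha_q(s')-\alpha_q(s).\tag{3.4}$$

Replacing each $s_i$ by $\max\{s_i,s\}$ and using (2.2), we also obtain

$$\kappa_{q+1}(S\cap\{L\ge s\},\varepsilon)\le\kappa_q(S,\varepsilon)/\alpha_q(s)\qquad(s\ge e).\tag{3.5}$$

**Proposition 3.3.** *A model $F$ of rank $d\le n-1$ and size $D$ satisfies $\kappa_{d+1}(S(F),1/D)\le D^*$.*

*Proof.* Apply Lemma 3.1 to $F(t,u,\cdot)/D$, and substitute its coefficients into the polynomials of $\mathcal Q$. After normalization we obtain a number $E=D^*\ge D$ and at most $E$ holomorphic functions $f$, real at real points, with $|f|\le1$ in $\Omega$. At each event of level $L\ge E$, one of them satisfies

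$$e^{-EL}\le|f(t,u)|\le e^{-L/2}.\tag{3.6}$$

The levels $L\le E$ cost at most $E$. Put $\varepsilon=1/(2DE)$. It suffices to cover the remaining events belonging to a fixed $f$ at cost $D^*$, using intervals of total length at most $2\varepsilon$.

Let $|f|$ attain its maximum over the real points with $|t|,|u|\le1$ at $(t_0,u_0)$. Put $\ell=\max\{E,-\ln|f(t_0,u_0)|\}$. By (3.6), our events have

$$L\ge\max\{E,\ell/E\}\ge\sqrt\ell.$$

By (F1), $|f(t,u_0)|\ge\varepsilon^{C\ell}$ outside at most $C\ell$ intervals of total length at most $\varepsilon$. The half-strips over these intervals starting at $\ell/E$ cost at most $CE$, since $\lambda_{d+1}(s)\ge s$. Let $S'$ be the set of pairs $(t,L)$ still to be covered.

If $d=1$, then $\ell/E\le L\le C\ell\ln(1/\varepsilon)$ on $S'$. By (3.4) with $q=2$, this range costs at most $D^*$, whatever the value of $\ell$.

Let $d\ge2$, and assume the proposition for rank $d-1$. Apply Lemma 3.2 with $C\ell\ln(1/\varepsilon)\le\ell^*$ in place of $\ell$. Enlarge the sizes of the resulting models so that their reciprocals sum to at most $\varepsilon$. The induction hypothesis gives $\kappa_d(S',\varepsilon)\le B$ for some $B$ with $\ell\le B\le\ell^*$.

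By (3.5), the part of $S'$ with $L\ge A_d(B)$ has $\kappa_{d+1}\le1$. By (3.4) and (3.1), the rest costs at most

$$1+\alpha_{d+1}(A_d(B))-\alpha_{d+1}(\sqrt\ell)\le C.$$

This bound is again independent of $\ell$, which completes the induction. ∎

### 3.3. Proof of sufficiency.

Since $k_p\ge k_{n+1}$ near zero, we may take $p=n+1$. Suppose that $U\in\mathcal E_n$ satisfies the CLC with $ck_{n+1}$ and has no minimum. We may assume $\gamma=0$, so that $U>0$.

By Lemma 2.4, $\{r:s\le\Lambda(r)\le s+1\}$ has length at most $C/\lambda_{n+1}(s)$ for all $s\ge1$. Summing these bounds gives, for large $R$,

$$\alpha_{n+1}(s_R)\ge R/C,\qquad s_R:=\Lambda(R/2).\tag{3.7}$$

Choose a minimizer $x_r$ of $U$ on each ball $|x|\le r$, and put

$$S=\{(|x_r|/R,\Lambda(r)):\ R/2\le r\le R\}.$$

A strip starting at $s$ accounts for a set of radii of measure at most $C/\lambda_{n+1}(s)$. A half-strip $[a,b]\times[s,\infty)$ accounts only for radii in $[Ra,Rb]$ and for radii $r>Rb$ with $\Lambda(r)=\Lambda(Rb)\ge s$. The latter also have measure at most $C/\lambda_{n+1}(s)$. Hence

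$$R/2\le1+C\kappa_{n+1}(S,1/R).$$

We obtain a contradiction by showing that $\kappa_{n+1}(S,1/R)\le1$ for large $R$.

Let $n=1$. Apply (F1) with $\varepsilon=1/R$ to $U(Rt)U(-Rt)/M^2$, where $M=\exp(CR^C)$. Outside at most $CR^C$ intervals, a pair in $S$ would have $L\le CR^C\ln R$. This is impossible, since $L\ge s_R\ge e^{R/C}$. The half-strips over these intervals cost at most $CR^C/s_R\le1$.

Let $n\ge2$. Rescaled spherical coordinates give a trigonometric polynomial map $\omega:\mathbb R^{n-1}\to S^{n-1}$ that takes the unit ball onto the sphere. Then $F(t,u)=U(Rt\,\omega(u))$ is a model of rank $n$ and size $D=R^*$. Each pair in $S$ comes from an event with $F=e^{-L}$ and $\nabla_uF=0$.

Put $f=F/D$, so that $f(0,0)=U(0)/D$. Apply (F1) to $f(\cdot,0)$ with $\varepsilon=1/(2R)$. The half-strips over the exceptional intervals cost at most $R^*$. To the other events apply Lemma 3.2 with $\ell=R^*$, and then Proposition 3.3 with $d=n-1$, enlarging the sizes as before. This gives $\kappa_n(S,1/R)\le R^*$.

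By (2.1) and (3.7), $\alpha_{n+1}(\alpha_n(s_R))\ge R/C-1$, whereas $\alpha_{n+1}(R^*)\le\ln R+C$. Thus $\alpha_n(s_R)\ge R^*$ for large $R$, and (3.5) gives the required bound. ∎

## 4. Functions without a minimum for $p\le n$.

It suffices to find $U\in\mathcal E_n$ that is bounded below, has no minimum, and satisfies the CLC with $c_0k_n$ for one $c_0>0$. Indeed, $k_p\le k_n$ near zero, and a dilation of $x$ adjusts the constant. For $n=1$ take $e^x$.

Let $n\ge2$. Write $\alpha,\lambda,A$ for $\alpha_n,\lambda_n,A_n$, and $x=(t,y_1,\dots,y_{n-1})$. We shall construct $U$ with narrow wells of value $e^{-j}$ over the points $t=\alpha(j)$. Nested thin hypersurfaces passing through the wells will keep the interpolation within finite order.

Put $\beta=1/(4n)$ and $B=4^n$. The constants $C$ depend only on $n$, and $r_0$ is a sufficiently large integer.

### 4.1. Nested partitions.

Cut each $[r,r+1]$, where $r\ge r_0$ is an integer, into $(r+1)^2$ equal closed intervals. These are the *nodes* of generation $1$. For a node $I=[a,b]$ put $L_I=A(a)$. Cut each node of generation $g\le n-2$ into $\lceil L_I^\beta\rceil$ equal *children* of generation $g+1$. The nodes of generation $n-1$ are called *leaves*.

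**Lemma 4.1.** *Every node has length at least $L_I^{-1/3}$. On a leaf $I$, the function $\ln A$ varies by at most $(\ln L_I)^{-2}$.*

*Proof.* A node in $[r,r+1]$ has length at least $(r+1)^{-2}(2L_I^\beta)^{-n}$, and $r\le\ln L_I$. This proves the first assertion.

Put $u_q=\alpha_q\circ A$. We show that on a node $[a,b]$ of generation $g$, the function $u=u_{n+1-g}$ varies by at most $u(a)^{-2}\le1/2$. For $g=1$ this holds because $u_n(t)=t$.

Suppose that it holds for $u_{q+1}$ on $I=[a,b]$, where $q\ge2$. By (2.1),

$$\alpha_{q+1}(u_q(b))=u_{q+1}(b)-1\le\alpha_{q+1}(L_I)-1/2.$$

Since $\lambda_{q+1}(s)\ge s\ln s\ln\ln s$ for large $s$, we have $\alpha_{q+1}(s)-\alpha_{q+1}(s^\epsilon)\to0$ for each $\epsilon\in(0,1)$. Therefore $u_q(b)\le L_I^{o(1)}$ as $a\to\infty$. By (2.2),

$$u_q'=\prod_{i=q}^{n-1}\lambda_{i+1}(u_i)\le u_q^{2n}.$$

On a child of $I$, the variation of $u_q$ is thus at most $u_q(b)^{2n}L_I^{-\beta}\le u_q(b)^{-2}$. This completes the induction, and $g=n-1$ gives the second assertion. ∎

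### 4.2. Nested hypersurfaces.

Put $\sigma_I=1$ in generation $1$. If $I$ is not a leaf, put $\eta_I=\sigma_IL_I^{-B}$, and put $\sigma_J=\eta_I^3$ for its children $J$. For a leaf put $\eta_I=0$. Note that $\sigma_J\ge L_I^{-C}$ when $J$ is a child of $I$.

For a node $I=[a,b]$ of generation $g$, put $\nu=3^g$, $w_I=(t-a)(b-t)$, $y_{>g}=(y_{g+1},\dots,y_{n-1})$, and

$$q_I(x)=(y_g^2-\sigma_Iw_I^\nu)^2+|y_{>g}|^2-\eta_I^2w_I^{2\nu}.$$

Squared Euclidean norms are regarded as polynomials. Since $\nu$ is odd,

$$q_I(x)\ge\tfrac12\sigma_I^2\operatorname{dist}(t,I)^{4\nu}\qquad(x\in\mathbb R^n,\ t\notin I).\tag{4.1}$$

Let $\Gamma$ be the set of real points with $t\ge r_0$ such that $q_I(x)=0$ for every node $I\ni t$.

**Lemma 4.2.** *Over each $t\ge r_0$ there lie between $1$ and $4^n$ points of $\Gamma$, all with $|y|\le C$. Each point of $\Gamma$ lies on the graph of a $C$-Lipschitz map $[r_0,\infty)\to\mathbb R^{n-1}$ contained in $\Gamma$. When the equations of a leaf containing $t$ and of its ancestors are solved successively for $y_{n-1},\dots,y_1$, all roots are real.*

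*Proof.* Over the interior of a leaf, the equation of generation $g$ reads

$$y_g^2=w^\nu\big(\sigma\pm\eta\sqrt{1-\rho}\big),\qquad \rho=|y_{>g}|^2/(\eta^2w^{2\nu}).$$

For $g=n-1$ it is simply $y_g^2=\sigma w^\nu$. We claim, by descending induction on $g$, that

$$\tfrac12\sigma w^\nu\le y_g^2\le2\sigma w^\nu,\qquad |(y_g^2)'|\le C\sigma w^{\nu-1}.$$

Indeed, a node $J$ of a later generation in the chain has $\sigma_J\le\eta^3$, $w_J\le w\le1$, and exponent at least $2\nu+1$. The induction hypothesis gives $\rho\le1/2$ and $|\rho'|\le C$, and the claim follows.

Thus all roots are real and $|y_g'|\le C$. The branches extend continuously to the closed leaf and give all solutions there.

At the common endpoint of two leaves, let $g$ be the first generation in which their chains differ. Both systems force $y_g=\dots=y_{n-1}=0$, and their remaining equations coincide. Hence the branches continue from leaf to leaf. ∎

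### 4.3. Construction of the function.

Put $\tilde q_I=1-\exp(-q_I^2)$ in generation $1$ and $\tilde q_I=q_I^2$ otherwise. Let $\mathcal A$ be a set of at most $2n$ nodes that contains the ancestors of its members. Define

$$\Pi_{\mathcal A}=\prod\tilde q_I,$$

where $I$ runs through the nodes outside $\mathcal A$ that have generation $1$ or a parent in $\mathcal A$. This function is nonnegative on $\mathbb R^n$. It vanishes on $\Gamma$, except possibly over the leaves in $\mathcal A$.

If $I=[a,b]$ has generation $1$ and $a\ge C(1+|\zeta|)$, the leading term $(1-\eta_I^2)a^{12}$ of $q_I(\zeta)$ gives $\operatorname{Re}q_I(\zeta)^2\ge a$. There are $O((1+|\zeta|)^3)$ other nodes of generation $1$. So the product converges to an entire function, and its factors of generation $1$ contribute at most $\exp(C(1+|\zeta|)^C)$.

If $L_I\le2s$ for all $I\in\mathcal A$, there are $O(s^\beta)$ further factors, each bounded by $(s+|\zeta|)^C$. Hence $\Pi_{\mathcal A}$ is bounded by

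$$\exp\big(Cs/\ln s+C(1+|\zeta|)^C\big).\tag{4.2}$$

This bound survives multiplication by $O(s/\ln^2s)$ more factors of the same size.

At a real point, call a factor *far* if it has generation $1$ and $\operatorname{dist}(t,I)\ge1$. By (4.1), the product of the far factors is at least $\exp(-C(1+t^2))$. At most $C(1+t^2)$ factors of generation $1$ are not far.

For a node $I$ that is not a leaf, let $H_I=\Pi_{\mathcal A}$, where $\mathcal A$ consists of $I$ and its ancestors. Both $H_I$ and $\Pi_\emptyset$ vanish on $\Gamma$.

For $j\ge j_0=\lceil A(r_0)\rceil$ put $t_j=\alpha(j)$, so that

$$j^{-2}\le t_{j+1}-t_j\le1/\lambda(j)\le1/j.$$

Let $\Delta_j$ be a maximal $j^{-2}$-separated subset of $\Gamma\cap\{t=t_j\}$, and let $\Delta=\bigcup_j\Delta_j$.

Let $\mathcal A_j$ consist of the nodes meeting $[t_j-5/j,t_j+5/j]$. They have $L_I\le2j$, since $\lambda(2j)=j^{1+o(1)}$. By Lemma 4.1, there are at most two of them in each generation, and $O(j/\ln^2j)$ points of $\Delta$ lie over the leaves in $\mathcal A_j$. For $z\in\Delta_j$ put

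$$\psi_z(x)=\Pi_{\mathcal A_j}(x)\prod_{z'\ne z}|x-z'|^2,\qquad \varphi_z=\psi_z/\psi_z(z),$$

where $z'$ runs through those points.

Suppose that $|t-t_j|\le4/j$ and $|x-z'|\ge j^{-2}/2$ for all these $z'\ne z$. By (4.1), each factor that is not far is at least $j^{-C}$, so $\psi_z(x)\ge\exp(-Cj/\ln j)$. This applies in particular to $x=z$. Since $|z|\le C\ln j$, bound (4.2) also gives $\psi_z(z)\le\exp(Cj/\ln j)$. Consequently $\varphi_z$ obeys (4.2) with $s=j$, and at all such $x$,

$$\varphi_z(x)\ge\exp(-Cj/\ln j).\tag{4.3}$$

Moreover, $\varphi_z(z)=1$ and $\varphi_z=0$ on $\Delta\setminus\{z\}$. Define

$$U=e^{t^4}\Pi_\emptyset+\sum_{I\text{ not a leaf}}e^{-L_I/2}H_I+\sum_{j\ge j_0}\sum_{z\in\Delta_j}e^{-j}\varphi_z^2\big(1+e^{j/2}|x-z|^2\big).$$

There are $O(s)$ nodes with $L_I\le s$. By (4.2), the series converge and $U\in\mathcal E_n$. All terms are nonnegative on $\mathbb R^n$, and $U=e^{-j}$ on $\Delta_j$.

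### 4.4. Verification of the CLC.

**Lemma 4.3.** *(a) If $t\ge r_0-1/j_0$ and $t_j$ is nearest to $t$ among the points $t_i$, $i\ge j_0$, then $U(x)\ge e^{-j}/4$.*

*(b) If $L$ is large and $U(x)\le e^{-L}$, then $\operatorname{dist}(x,\Gamma)\le L^{-2}$.*

*Proof.* (a) Let $z\in\Delta_j$ be nearest to $x$. Then (4.3) applies. If $|x-z|\ge e^{-j/8}$, the term of $U$ indexed by $z$ is at least $e^{-j}$. Otherwise, (4.2) and Cauchy's estimate give $\varphi_z(x)\ge1/2$.

(b) Put $\theta=\exp(-L^{1/4})$. Since $\Pi_\emptyset(x)\le\exp(-L-t^4)$, some factor that is not far is at most $\exp(-\sqrt L/C)$. So $|q_{I_1}(x)|\le\theta$ for a node $I_1$ of generation $1$. In particular, $|y|\le C$.

Suppose we have a chain $I_1\supset\dots\supset I_g=I$ with $|q_{I_i}(x)|\le\theta$ for all $i$ and $L_{I_i}\le L$ for $i<g$. Then $\sigma_I\ge L^{-C}$, and (4.1) gives $\operatorname{dist}(t,I)\le L^{-B}$. Stop if $I$ is a leaf or $L_I>L$.

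Otherwise $t\le\ln L+2$ and $H_I(x)\le e^{-L/2}$. Only $O(L^\beta)$ factors of $H_I$ are not far, so one of them has $|q_J(x)|\le\theta$. As before, $\operatorname{dist}(t,J)\le L^{-B}$. If $J$ is a child of $I$, extend the chain. If it is not, then $t$ is within $L^{-B}$ of an endpoint of $I$, and we stop.

When the process stops, let $t'\in I$ be nearest to $t$, and choose $(t',y')\in\Gamma$. In each stopping case, $\eta_I|w_I|^\nu\le CL^{-B}$ at both $t$ and $t'$. Hence $|y_{>g}|+|y'_{>g}|\le CL^{-B}$.

Now recompute $y_g',\dots,y_1'$ in turn, taking as $y_i'$ the root of the equation $q_{I_i}=0$ nearest to $y_i$. These roots are real by Lemma 4.2. Each $q_{I_i}$ is a monic quartic in $y_i$ and is $C$-Lipschitz in the region considered. An error $\delta$ in the coordinates already chosen therefore yields an error of at most $C(\delta+\theta)^{1/4}$ in the next one. We arrive at a point of $\Gamma$ within $CL^{-B/4^{n-1}}\le L^{-2}$ of $x$. ∎

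By (b), any zero of $U$ lies on the closed set $\Gamma$, and (a) excludes this. Thus $U>0=\inf U$.

Let $U(x)=e^{-L}$ with $L$ large. By (b), part (a) applies, and its index satisfies $j\ge L-2$. Move from $x$ to $\Gamma$, follow a Lipschitz graph to $t=t_{j+3}$, and pass to the nearest $z\in\Delta_{j+3}$. Then

$$|x-z|\le C/\lambda(L),\qquad U(z)=e^{-j-3}\le U(x)/e.$$

Since $k_n(U(x))=U(x)\lambda(L)$, condition (1.1) holds with $x'=z$ and $k=c_0k_n$ for a small $c_0>0$. Theorem 2.3 is proved. ∎

## 5. Some applications and generalizations.

### 5.1. Minimizing sequences.

In [2, Proposition 3.4], the gradient along a minimizing sequence is estimated by functions $k\in\mathcal K$. For the class $\mathcal E_n$ we obtain a rate outside $\mathcal K$.

**Corollary 5.1.** *If $U\in\mathcal E_n$ is bounded below and has no minimum, then there is a minimizing sequence with $|\nabla U(x_i)|=o\big(k_{n+1}(U(x_i)-\gamma)\big)$.*

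*Proof.* By Theorem 2.3, condition (1.1) with $k=k_{n+1}/i$ and $m=\gamma+1/i$ fails at some $x_i$. Letting $x'\to x_i$ gives $|\nabla U(x_i)|\le k_{n+1}(U(x_i)-\gamma)/i$. ∎

We do not claim that this gradient estimate is optimal for $n\ge2$, since the examples of section 4 use nonlocal steps.

### 5.2. Denjoy–Carleman classes.

Let $M_0=M_1=1$, and let $M_p/p!$ be log-convex. The class $C\{M\}$ consists of the smooth functions on $\mathbb R^n$ for which there is $N$ with $\sup|\partial^\mu U|\le N^{|\mu|+1}M_{|\mu|}$ for all multi-indices $\mu$. It is quasianalytic exactly when $\sum M_{p-1}/M_p=\infty$.

**Theorem 5.2.** *The class $C\{M\}$ is quasianalytic if and only if for every regular $k_0\in\mathcal K$ there is a regular $k\notin\mathcal K$, with $k\le k_0$ near zero, that is sufficient for $C\{M\}$.*

*Proof.* Let the class be quasianalytic. Its members, restricted to cubes, are definable in a polynomially bounded o-minimal structure [15]. Hence, by [11], on each ball they satisfy $|\nabla U|\ge U^\vartheta$ for some $\vartheta<1$ wherever $U$ is positive and small.

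Let $\mathcal F_N$ be the set of nonnegative members with constant $N$. It is compact in $C^1_{\rm loc}$. Let $J_N(U)$ be the set of integers $j\ge1$ for which some $|x|\le N^2$ has

$$e^{-j-1}\le U(x)\le e^{-j},\qquad |\nabla U(x)|\le j^2e^{-j}.$$

This set is finite, and the condition $j\in J_N(U)$ is closed in $U$. Thus the functions $U\mapsto\sum_{j\in J_N(U)}e^{-j/i}/i$ are upper semicontinuous on $\mathcal F_N$, lie in $[0,1]$, and tend to zero pointwise as $i\to\infty$.

We use the principle behind the lemmas of Mazur and Pták [14]. The integrals of these functions against any probability measure on $\mathcal F_N$ tend to zero. By the minimax theorem, there is a finite convex combination $h_N(s)$ of the functions $e^{-s/i}/i$, $i\ge2^N$, such that

$$\sum_{j\in J_N(U)}h_N(j)\le2^{-N}\qquad\forall U\in\mathcal F_N.$$

Define $k$ near zero by $h_k=h_{k_0}+\sum_Nh_N$. It is increasing and regular, and $k\le k_0$. It is not in $\mathcal K$, since $\int_0^\infty h_N=1$ for every $N$.

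Suppose that $U\in C\{M\}$ satisfies the CLC with $k$ and $U>0=\inf U$. Then $U\in\mathcal F_N$ for large $N$. The locally Lipschitz function $e^{-\Lambda(r)}$ decreases at almost every $r$ at a rate of at least $|\nabla U(x_r)|$. So for $j\notin J_N(U)$, the radii $r\le N^2$ with $\Lambda(r)\in[j,j+1]$ have measure at most $j^{-2}$. Lemma 2.4 now gives

$$N^2\le C+6\sum_{j\in J_N(U)}h_k(j)\le C'+6N,$$

with constants independent of $N$. Here each $h_{N'}$ contributes at most $1$ if $N'<N$, and at most $2^{-N'}$ if $N'\ge N$. This is a contradiction for large $N$.

Conversely, let $\sum M_{p-1}/M_p<\infty$. Let $\xi$ be the sum of independent variables uniformly distributed on $[0,M_{p-1}/M_p]$. It is bounded and has a smooth log-concave density whose $p$th derivative has $L^1$ norm at most $2^pM_p$.

Define $Q_\xi$ by $\mathbb P(\xi>Q_\xi(s))=e^{-s}$, and similarly for other variables. The function $Q_\xi$ is bounded, increasing, and concave. The formula

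$$h_{k_0}(s)=\int_0^\infty e^{-v}\,Q_\xi'\big(\max\{1,(s-v)/4\}\big)\,dv$$

defines a regular $k_0\in\mathcal K$ with $h_{k_0}(s)\ge Q_\xi'(s/4)$ for $s\ge4$.

Let $k\le k_0$ be regular and not in $\mathcal K$. Take $\chi$ independent of $\xi$, with $Q_\chi$ concave and $Q_\chi'(s)=h_k(4s)$ for almost all large $s$. The function $V(t)=\mathbb P(\xi+\chi>t)$ belongs to $C\{M\}$, is positive, and tends to zero at $+\infty$. It is log-concave as a convolution of log-concave functions, so $Q=Q_{\xi+\chi}$ is concave.

Put $\bar Q=Q_\xi+Q_\chi$. Independence and the union bound give $\bar Q(s/2)\le Q(s)\le\bar Q(s+1)$. For large $s$, with right derivatives,

$$Q'(s)\le\frac2s\big(\bar Q(s+1)-\bar Q(s/4)\big)\le2\bar Q'(s/4)\le4h_k(s).$$

Thus $-V'\ge k(V)/4$ wherever $V$ is small. The function $U(x)=V(5x_1)$ has $|\nabla U|>k(U)$ there, so it satisfies the CLC with $k$. It has no minimum. ∎

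## REFERENCES

[1] A. V. Arutyunov, *Caristi's condition and existence of a minimum of a lower bounded function in a metric space. Applications to the theory of coincidence points*, Proc. Steklov Inst. Math., 291 (2015), pp. 24–37.

[2] A. V. Arutyunov and S. E. Zhukovskiy, *Variational principles in analysis and existence of minimizers for functions on metric spaces*, SIAM J. Optim., 29 (2019), pp. 994–1016.

[3] D. Azé and J.-N. Corvellec, *Characterizations of error bounds for lower semicontinuous functions on metric spaces*, ESAIM Control Optim. Calc. Var., 10 (2004), pp. 409–425.

[4] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[5] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc., 362 (2010), pp. 3319–3363.

[6] L. Buhovsky, I. Polterovich, L. Polterovich, E. Shelukhin, and V. Stojisavljević, *Persistent transcendental Bézout theorems*, Forum Math. Sigma, 12 (2024).

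[7] C. W. Clenshaw and F. W. J. Olver, *Beyond floating point*, J. ACM, 31 (1984), pp. 319–328.

[8] M. Cornalba and B. Shiffman, *A counterexample to the "transcendental Bezout problem"*, Ann. of Math., 96 (1972), pp. 402–406.

[9] L. Dello Schiavo, J. Maas, and F. Pedrotti, *Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces*, arXiv:2304.05239, 2023.

[10] J. Denef and L. van den Dries, *p-adic and real subanalytic sets*, Ann. of Math., 128 (1988), pp. 79–138.

[11] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[12] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, revised ed., AMS, Providence, RI, 1980.

[13] G. Moreno Socías, *Length of polynomial ascending chains and primitive recursiveness*, Math. Scand., 71 (1992), pp. 181–205.

[14] V. Pták, *A combinatorial lemma on the existence of convex means and its application to weak compactness*, in Convexity, Proc. Sympos. Pure Math. 7, AMS, Providence, RI, 1963, pp. 437–450.

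[15] J.-P. Rolin, P. Speissegger, and A. J. Wilkie, *Quasianalytic Denjoy–Carleman classes and o-minimality*, J. Amer. Math. Soc., 16 (2003), pp. 751–777.

[16] P. Solernó, *Effective Łojasiewicz inequalities in semialgebraic geometry*, Appl. Algebra Engrg. Comm. Comput., 2 (1991), pp. 1–14.

[17] W. Takahashi, *Minimization theorems and fixed point theorems*, RIMS Kôkyûroku, 829 (1993), pp. 175–191.

[18] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.
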